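\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{assumption}{Assumption}

\def \bE {\mathbb{E}}
\def \bP {\mathbb{P}}
\def \bR {\mathbb{R}}
\def \one {\mathbf{1}}
\def \conv {\operatorname{conv}}
\def \dist {\operatorname{dist}}
\def \tr {\operatorname{tr}}
\def \GoalVio {\textbf{GoalVio}}
\def \Reward {\textbf{Reward}}

\begin{document}
\title{Online Nonconvex Decision Making with Unbounded Windfalls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Online Decision Making with Unbounded Windfalls}
\institute{}
\maketitle

\begin{abstract}
We study online decision making with possibly nonconvex local feasible sets and a long-term goal set $\Psi=Q+C\subseteq\bR^m$, where $Q$ is compact and convex and $C$ is a closed convex cone. Under random permutation, $O(\sqrt T)$ regret and violation are known when the impacts of all decisions are uniformly bounded. That assumption makes the unboundedness of $\Psi$ immaterial. We ask what is achievable when a single period may bring a \emph{windfall}, an arbitrarily large helpful impact in $C$. If windfalls do not depend on the decisions, we determine the best competitive ratio compatible with sublinear violation up to a factor of $8$ for every cone, and exactly for the standard cones. It is $1/(d+1)$ for a pointed polyhedral cone of dimension $d$, $1/3$ for a second-order cone of any dimension, and $1/(n+1)$ for the $n\times n$ positive semidefinite cone. A dual method attains these ratios with $O(\sqrt T)$ violation and one oracle call per period. If windfalls do depend on the decisions, local convexity becomes decisive. With $m$ packing or covering constraints, the best ratio is $\Theta(1/m)$ for convex local sets. For nonconvex local sets it is positive if and only if $m\le 3$.
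\end{abstract}

\section{Introduction}\label{sec:intro}
Long-term goals are often met in a few exceptional periods. A food bank may receive much of its yearly supply in one donation, and one popular event may fill a product's visibility quota for a season. Such periods differ from ordinary ones in only one direction: they can help a great deal, while the harm done in any period remains small.

We study this situation in the model of Chen, G\"unl\"uk, Lodi and Wang \cite{cglw}. In each step $t\in[T]:=\{1,\dots,T\}$, a compact and possibly nonconvex set $\Omega_t\subseteq\bR\times\bR^m$ is revealed. The decision maker then commits to a pair $(r_t,y_t)\in\Omega_t$, consisting of a reward and an impact. (We suppress auxiliary local variables.) Given a closed convex goal set $\Psi$, the offline benchmark is
\begin{equation}\label{offline}
z^*=\max\Big\{\sum_{t=1}^T r_t:\ (r_t,y_t)\in\Omega_t\ \ \forall t,\quad \sum_{t=1}^T y_t\in T\Psi\Big\}.
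\end{equation}

A distinctive feature of \cite{cglw} is that $\Psi=Q+C$ may have an arbitrary recession cone $C$. However, the impacts are required to stay within a fixed distance of $Q$. One can therefore intersect $\Psi$ with a large ball without changing the problem, and the guarantees do not depend on the shape of $C$. This suggests the following question.
\begin{quote}
\emph{If impacts may be unbounded along the recession cone, what fraction of $z^*$ can be earned online, and how does it depend on the cone?}
\end{quote}
We call a large impact in $C$ a windfall. A windfall is \emph{given} if it is received whatever the decision is, and \emph{chosen} if it depends on the decision. Table~\ref{tab} summarizes our answers.

\begin{table}[t]\centering
\caption{Best competitive ratio under random permutation with sublinear violation. The integer $\kappa(C)\le m+1$ is defined in Section~\ref{subsec:cone}.}\label{tab}
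\begin{tabular}{@{}lll@{}}\toprule
Windfalls & Recession cone & Best ratio\\\midrule
none \cite{cglw} & any & $1$\\
given & any & in $[\frac1{4\kappa(C)},\frac2{\kappa(C)}]$\\
given & pointed polyhedral, dimension $d$\quad & $1/(d+1)$\\
given & second-order & $1/3$\\
given & $n\times n$ semidefinite & $1/(n+1)$\\
chosen, convex $\Omega_t$ & $\bR^m_+$ & in $[\frac1{\mathrm e(m+1)},\frac1{m+1}]$\\
chosen, arbitrary $\Omega_t$\quad & $\bR^m_+$ & positive iff $m\le3$\\\bottomrule
\end{tabular}
\end{table}

\section{Problem Setting and Related Work}\label{sec:prob}

\subsection{Performance Metrics}
Fix a norm $\|\cdot\|$ with unit ball $B$ and dual norm $\|\cdot\|_*$, and write $|\cdot|$ for the Euclidean norm. As in \cite{cglw}, a run is evaluated by
\[
\Reward:=\sum_{t=1}^T r_t,\qquad \GoalVio:=\dist\Big(\sum_{t=1}^Ty_t,\,T\Psi\Big).
\]
In the \emph{uniform random permutation model}, an adversary fixes sets $Z_1,\dots,Z_T$, which we call \emph{items}, and $\Omega_t=Z_{\pi(t)}$ for a uniformly random permutation $\pi$.

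\subsection{Problem Setting}
\paragraph{The goal set.}
\begin{assumption}\label{as:goal}
The set $\Psi=Q+C$ has nonempty interior, $Q$ is compact and convex, and $C$ is a closed convex cone.
\end{assumption}
We write $a\preceq b$ if $b-a\in C$. The polar cone is $C^\circ=\{p:\langle p,c\rangle\le0\ \forall c\in C\}$, and $h_\Psi$ is the support function of $\Psi$.

\paragraph{Windfalls.}
Call a compact set $\Omega$ \emph{regular}, with positive parameters $(d_y,d_r,\underline d)$, if
\begin{enumerate}
\item[(i)] $r\in[0,d_r]$ for all $(r,y)\in\Omega$;
\item[(ii)] some $(\tilde r,\tilde y)\in\conv(\Omega)$ satisfies $\tilde y+\underline dB\subseteq\Psi$;
\item[(iii)] $\max_{v\in Q}\|y-v\|\le d_y$ for all $(r,y)\in\Omega$.
\end{enumerate}
Every $\Omega_t$ is regular in \cite{cglw}. We consider two relaxations, the second of which contains the first.
\begin{assumption}[Given windfalls]\label{as:given}
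$\Omega_t=\Omega_t^0+(0,c_t)$, where $\Omega_t^0$ is regular and $c_t\in C$ is revealed at step $t$. No bound is placed on $c_t$.
\end{assumption}
\begin{assumption}[Chosen windfalls]\label{as:chosen}
$\Omega_t$ satisfies (i) and (ii), and $\dist(y,\Psi)\le d_y$ for all $(r,y)\in\Omega_t$.
\end{assumption}
A given windfall belongs to its item and is permuted with it. Sections~\ref{sec:alg} and~\ref{sec:analysis} use Assumption~\ref{as:given}, and Section~\ref{sec:chosen} uses Assumption~\ref{as:chosen}.

\paragraph{Competitive ratio.}
A number $\gamma\in[0,1]$ is \emph{attainable} if, for every choice of $(d_y,d_r,\underline d)$, some online algorithm satisfies
\[
\bE[\GoalVio]=o(T),\qquad \bE[\Reward]\ge\gamma z^*-o(T),
\]
uniformly over all feasible instances with these parameters. The algorithm may randomize, knows $T$ and the parameters, and has no computational limit. Let $\gamma(\Psi)$ be the supremum of the attainable ratios under Assumption~\ref{as:given}. Note that the ratio must not depend on $d_y/\underline d$. Without windfalls, $\gamma=1$ is attainable in this sense \cite{cglw}.

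\paragraph{Local optimization oracles.}
Our main algorithm needs only the approximate oracle of \cite{cglw}.
\begin{assumption}\label{as:oracle}
On input $p_t\in C^\circ$, the oracle $O_t(p_t;\Omega_t)$ returns $(r_t,y_t)\in\Omega_t$ with
\[
e_t:=\max_{(r,y)\in\Omega_t}\{r-\langle p_t,y\rangle\}-(r_t-\langle p_t,y_t\rangle)\le\delta_++\delta_\times\|p_t\|_*,
\]
where $\delta_\times<\underline d$. Its answer does not depend on the order of later arrivals.
\end{assumption}

\subsection{Related Work}
Dual methods with bounded impacts give sublinear regret for convex goals \cite{ad,cglw} and for packing goals \cite{blm}. Our algorithm extends that of \cite{cglw}, and our proof that prices stay bounded follows theirs. Large \emph{consumptions} in random order have also been studied \cite{krtv}, and the best ratio for general packing with $m$ resources is $\Theta(1/m)$ \cite{nr}. The difficulty there is to select a few valuable items. Here every reward is negligible relative to $T$, and the large items supply resources instead of using them.

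The closest models are those with replenishment. They include allocation with replenishable budgets \cite{ylir,csm} and online linear programming with replenishment \cite{czmyry}. Kang, Liu and Udwani \cite{klu} extend existing allocation algorithms to exogenous replenishment and preserve their competitive ratios when initial inventories are large. These works concern physical inventories of finitely many resources. In \eqref{offline} the constraint is imposed only at the end, so the benchmark may spend a windfall before it arrives. To our knowledge, neither the dependence of the ratio on a recession cone nor the effect of nonconvexity on chosen windfalls has been determined before.

Our parameter $\nu(C)$ has appeared in other forms. With the sum of the cone elements held fixed, it is the information storability of Matsumoto and Kimura \cite{mk}, who also prove the dimension bound in Lemma~\ref{lem:param}. The same sums occur in the standard lower bound on self-concordant barrier parameters \cite[Sect.~4.3]{nes}. Saunderson \cite{sau} approximates sums in a cone order by \emph{reweighted} subsums, whereas we need unweighted random subsums. We control these by backwards analysis \cite{sei}, which was applied to random-order packing in \cite{krtv}. Treating a known term implicitly in a gradient step is the idea of composite mirror descent \cite{dsst}.

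\section{A Primal-Dual Framework with Banking}\label{sec:alg}
The algorithm keeps the windfalls in a bank and lets each later period use a fraction of it. The analysis compares the bank, in the order $\preceq$, with the sum of all windfalls.

\subsection{Convexification and Cone Parameters}\label{subsec:cone}
Let $z_R\ge z^*$ be the value of \eqref{offline} with each $\Omega_t$ replaced by $\conv(\Omega_t)$. Let $z_R^0$ be the value with $\conv(\Omega^0_t)$ instead, that is, without windfalls. Then $0\le z_R^0\le z_R\le d_rT$.

A \emph{share matrix} of order $k$ is a $k\times k$ matrix
\[
M_{ij}=-\langle u_i,c_j\rangle,\qquad u_1,\dots,u_k\in C^\circ,\quad c_1,\dots,c_k\in C,
\]
whose row sums are at most $1$. Its entries are nonnegative. One may read $M_{ij}$ as the share of resource $u_i$ that is supplied by windfall $c_j$. Let $\nu_k(C)$ be the supremum of $\tr M$ over share matrices of order $k$, and define
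\[
\nu(C):=\sup_k\nu_k(C),\qquad \kappa(C):=\max\{k\ge1:\nu_k(C)\ge k-1\}.
\]
Thus $\kappa(C)$ measures how many windfalls can be nearly indispensable at once, and $\kappa(C)\le\nu(C)+1$. Finally, let $\ell(C)$ be the largest $\ell$ for which there is a chain $F_0\subsetneq\dots\subsetneq F_\ell$ of exposed faces, that is, of sets $C\cap u^\perp$ with $u\in C^\circ$. We drop the argument $C$ when it is clear.

\begin{lemma}\label{lem:param}
We have $\ell\le\nu\le d:=\dim C-\dim(C\cap-C)$, and $\nu_\ell=\ell$ if $\ell\ge1$. Moreover, $\ell=\nu$ for the following cones:
\begin{enumerate}
\item polyhedral cones, with value $d$;
\item second-order cones of dimension at least $2$, with value $2$;
\item the cone of $n\times n$ positive semidefinite matrices, with value $n$;
\item products of such cones, for which the values add up.
\end{enumerate}
\end{lemma}

The next lemma says that a random subsum dominates a definite fraction of the full sum, however unequal the summands are.
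\begin{lemma}\label{lem:subsum}
Let $c_1,\dots,c_T\in C$ have sum $s$. For $I\subseteq[T]$, put
\[
s_I:=\sum_{j\in I}c_j,\qquad \theta(I):=\max\{\theta\in[0,1]:\theta s\preceq s_I\}.
\]
Let $I$ be a uniformly random subset of size $t$.
\begin{enumerate}
\item If $t>\nu$, then $\bE[\theta(I)]\ge\big((t-\nu)/T\big)^\nu$.
\item If $T\ge2\kappa$ and $t=T-\lfloor T/(2\kappa)\rfloor$, then $\bP\big(\theta(I)\ge 1/(2\kappa)\big)\ge1/2$.
\end{enumerate}
\end{lemma}

\subsection{A Banked Dual Descent Algorithm}
Ordinary dual descent cannot use a windfall, because the projection onto $C^\circ$ erases it.
\begin{example}
Let $Q=\{0\}$, $C=\bR_+$ and $\Omega_t^0=\{(0,1),(1,1-R)\}$ for a large constant $R$. Suppose that one item carries the windfall $RT$, so that $z^*=T$. With an exact oracle and the Euclidean reference function, the algorithm of \cite{cglw} updates $p_{t+1}=\min\{0,p_t+\eta_ty_t\}$ with $\eta_t=\bar\eta/\sqrt t$. It takes the rewarding action only if $p_t\ge-1/R$, so its prices are bounded. Now sum $y_t\ge(p_{t+1}-p_t)/\eta_t$ by parts, before and after the windfall. The other $T-1$ impacts add up to at least $-O(\sqrt T)$, and hence $\Reward\le T/R+O(\sqrt T)$.
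\end{example}

Algorithm~\ref{alg} removes $c_t$ from the gradient and adds it to a bank $s_t$. A \emph{schedule} $w_1,\dots,w_T\ge0$ with $\sum_tw_t\le1$ grants step $t$ the allowance $a_t=w_ts_{t-1}$. We set $w_{T+1}=0$. The allowance may itself be unbounded, so we include it in the update that \emph{produces} $p_t$. Its norm then never enters the analysis.

\begin{algorithm}[tb]
\caption{Banked Dual Descent}\label{alg}
\begin{algorithmic}
\State Initialize $p_1=s_0=a_1=0$ and $\eta=1/(d_y\sqrt T)$
\For{$t=1,\dots,T$}
\State Implement $(r_t,y_t)\leftarrow O_t(p_t;\Omega_t)$
\State Take $v_t\in\arg\max_{v\in Q}\langle p_t,v\rangle$ and set $g_t=v_t-(y_t-c_t)$
\State Set $s_t=s_{t-1}+c_t$ and $a_{t+1}=w_{t+1}s_t$
\State Let $p_{t+1}$ be the Euclidean projection of $p_t-\eta g_t+\eta a_{t+1}$ onto $C^\circ$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Primal Performance Analysis}\label{sec:analysis}
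For Theorems~\ref{thm:vio} and~\ref{thm:reward}, we impose Assumptions~\ref{as:goal}, \ref{as:given} and~\ref{as:oracle} and take $1\le d_y\le\sqrt T$. The hidden constants depend only on $m$, the norm, $d_r$, $\delta_+$ and $\underline d-\delta_\times$. In particular, they do not depend on $d_y$ or on the windfalls.

\subsection{Guarantees on Long-Term Constraint Violation}
The algorithm never borrows against future windfalls, so its violation is small at all times.
\begin{theorem}\label{thm:vio}
For every schedule, every arrival order and every $t\in[T]$, Algorithm~\ref{alg} satisfies
\[
\dist\Big(\sum_{\tau=1}^ty_\tau,\,t\Psi\Big)=O(d_y\sqrt T).
\]
\end{theorem}

\subsection{Reward Performance under Uniform Random Permutation}
We use two schedules. The \emph{even} schedule has $w_t=1/T$ for all $t$. The \emph{late} schedule, defined for $T\ge2\kappa$, spreads weight $1$ equally over the last $\lfloor T/(2\kappa)\rfloor$ steps.

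\begin{theorem}\label{thm:reward}
Under uniform random permutation, Algorithm~\ref{alg} achieves
\[
\bE[\Reward]\ \ge\ z_R^0+\lambda\,(z_R-z_R^0)-\delta_+T-O\big(\delta_\times T+d_y\sqrt T\big),
\]
where $\lambda=1/(\nu+1)$ for the even schedule and $\lambda=1/(4\kappa)$ for the late schedule.
\end{theorem}
Without windfalls we have $z_R=z_R^0$, which recovers the reward guarantee of \cite{cglw} for a known horizon. In general, the algorithm also collects a fixed fraction of the value added by the windfalls.

\subsection{A Matching Limitation}
If each of $k$ windfalls is indispensable, little can be earned until the last of them has arrived. On average, a $1/(k+1)$ fraction of the horizon is left at that moment.
\begin{theorem}\label{thm:upper}
For every $\Psi$ satisfying Assumption~\ref{as:goal} and every $k\ge1$,
\[
\gamma(\Psi)\le\frac1{k+1}+1-\frac{\nu_k(C)}k.
\]
The bound holds even if all local sets are convex.
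\end{theorem}
Apply Theorem~\ref{thm:upper} with $k=\ell$ and with $k=\kappa$, and apply Theorems~\ref{thm:vio} and~\ref{thm:reward} with an exact oracle. This gives the following result.
\begin{corollary}\label{cor}
For every $\Psi$ satisfying Assumption~\ref{as:goal},
\[
\frac1{\nu(C)+1}\le\gamma(\Psi)\le\frac1{\ell(C)+1}
\qquad\text{and}\qquad
\frac1{4\kappa(C)}\le\gamma(\Psi)\le\frac2{\kappa(C)}.
\]
In particular, $\gamma(\Psi)\ge1/(m+1)$. For the cones listed in Lemma~\ref{lem:param}, we have $\gamma(\Psi)=1/(\nu(C)+1)$, and the even schedule is optimal.
\end{corollary}
For example, the ratio of a polyhedral goal set does not depend on its number of facets. A second-order cone in $\bR^m$ has ratio $1/3$, while every pointed full-dimensional polyhedral approximation of it has ratio $1/(m+1)$.

\section{Chosen Windfalls}\label{sec:chosen}
We now adopt Assumption~\ref{as:chosen} and take $\Psi=\bR^m_+$. After a translation and sign changes, this covers packing constraints and the visibility constraints considered in \cite{cglw}. Let $\gamma_m^{\rm all}$ be the supremum of the attainable ratios, and let $\gamma_m^{\rm cvx}$ be the same supremum when all local sets are convex.

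With bounded impacts or given windfalls, our guarantees are the same for convex and nonconvex local sets. This is no longer so when windfalls are chosen.
\begin{theorem}\label{thm:chosen}
\begin{enumerate}
\item For every $m$, we have $\frac1{\mathrm e(m+1)}\le\gamma_m^{\rm cvx}\le\frac1{m+1}$.
\item If $m\le3$, then $\gamma_m^{\rm all}\ge10^{-6}$.
\item If $m\ge4$, then $\gamma_m^{\rm all}=0$.
\end{enumerate}
The positive results hold with $\GoalVio=O(T^{5/6})$ and an additive reward loss of $O(T^{5/6}\sqrt{\log T})$.
\end{theorem}
The threshold has a simple explanation. If a windfall is needed for only one resource, we can guess that resource and maximize it. If it is needed for two or more, a trade-off must be chosen, and the right trade-off depends on the other windfalls. With three resources, at most one windfall is of the second kind, and with constant probability it arrives after the others. With four resources there can be two, and one of them has to be decided first.

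The algorithms for Theorem~\ref{thm:chosen} use full access to $\Omega_t$ instead of a single oracle call, and we have not optimized the constant in part~2. Chosen windfalls for cones other than the orthant remain open.

\appendix
\section{Some Supporting Inequalities}
By Moreau's decomposition, the update in Algorithm~\ref{alg} can be written as
\begin{equation}\label{moreau}
p_t-\eta g_t+\eta a_{t+1}=p_{t+1}+\xi_t,\qquad \xi_t\in C,\quad\langle\xi_t,p_{t+1}\rangle=0.
\end{equation}

\begin{lemma}\label{lem:ineq}
In the setting of Section~\ref{sec:analysis}, the following hold for every arrival order:
\begin{enumerate}
\item $|p_{t+1}|^2-2\eta\langle p_{t+1},a_{t+1}\rangle\le|p_t-\eta g_t|^2$;
\item $\langle p_t,g_t\rangle\ge(\underline d-\delta_\times)\|p_t\|_*-d_r-\delta_+$;
\item $\max_{t\le T+1}|p_t|=O(1)$;
\item $\sum_{t=1}^T\langle p_t,g_t-a_t\rangle\le O(d_y\sqrt T)$.
\end{enumerate}
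\end{lemma}
\begin{proof}
Pair \eqref{moreau} with $p_{t+1}$ and use $2\langle p_{t+1},p_t-\eta g_t\rangle\le|p_{t+1}|^2+|p_t-\eta g_t|^2$. This gives the first inequality.

Let $(\tilde r,\tilde y)\in\conv(\Omega_t^0)$ be as in (ii). Translating the local set does not change $e_t$, so $r_t-\langle p_t,y_t-c_t\rangle\ge\tilde r-\langle p_t,\tilde y\rangle-e_t$. Also, $\langle p_t,v_t\rangle=h_\Psi(p_t)\ge\langle p_t,\tilde y\rangle+\underline d\|p_t\|_*$. Adding the two gives the second inequality.

Choose $\beta\ge1$ with $\beta^{-1}|\cdot|\le\|\cdot\|\le\beta|\cdot|$. The dual norm obeys the same bounds, and $|g_t|\le\beta d_y$ by (iii). Since $a_{t+1}\in C$, the first inequality gives $|p_{t+1}|\le|p_t-\eta g_t|$. Put
\[
P:=\beta(d_r+\delta_++\beta^2/2)/(\underline d-\delta_\times).
\]
If $|p_t|\ge P$, then the second inequality and $\eta d_y^2\le1$ give $2\langle p_t,g_t\rangle\ge\beta^2\ge\eta|g_t|^2$, so $|p_{t+1}|\le|p_t|$. Otherwise, $|p_{t+1}|\le P+\beta$. By induction, $|p_t|\le P+\beta$ for all $t$.

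Finally, expand the first inequality, sum it over $t$, and use $p_1=a_1=a_{T+1}=0$. This yields $\sum_t\langle p_t,g_t-a_t\rangle\le\frac\eta2\sum_t|g_t|^2\le\beta^2d_y\sqrt T/2$.\qed
\end{proof}

\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:param}}
\begin{proof}
A share matrix is nonnegative with row sums at most $1$, so its eigenvalues have modulus at most $1$. Hence its trace is at most its rank. Its $j$-th column is a linear function of $c_j$ that vanishes on $C\cap-C$, so the rank is at most $d$. Thus $\nu\le d$.

Take a chain $F_0\subsetneq\dots\subsetneq F_\ell$. For $i\in[\ell]$, write $F_{i-1}=C\cap u_i^\perp$ and pick $c_i\in F_i\setminus F_{i-1}$. The matrix $(-\langle u_i,c_j\rangle)$ is upper triangular with positive diagonal. Replace $c_j$ by $\epsilon^jc_j$ and rescale each $u_i$ so that its row sums to $1$. As $\epsilon\to0$, the matrix tends to the identity. Hence $\nu_\ell=\ell$ and $\ell\le\nu$.

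A polyhedral cone has a chain of faces of every dimension from $\dim(C\cap-C)$ to $\dim C$, and all of them are exposed. So $\ell\ge d$ in this case.

For a second-order cone, the origin, an extreme ray and $C$ show that $\ell\ge2$. For the semidefinite cone, the matrices supported on the leading $j\times j$ block, $0\le j\le n$, show that $\ell\ge n$. To bound $\nu$, let $c^\circ$ be $(1,0,\dots,0)$ or the identity matrix, respectively. Given a share matrix, append $c_{k+1}=\epsilon c^\circ$ and $u_{k+1}=0$, and shrink the $u_i$ slightly. This changes the trace arbitrarily little and makes $\sum_jc_j$ an interior point. The linear automorphisms of either cone act transitively on its interior, so we may assume that $\sum_jc_j=c^\circ$. Then $c_i\preceq\mu c^\circ$ implies $M_{ii}\le\mu$. For the second-order cone we may take $\mu$ to be twice the first coordinate of $c_i$, and these numbers sum to $2$. For the semidefinite cone we may take $\mu=\tr c_i$, and these numbers sum to $n$.

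A share matrix of $C_1\times C_2$ is a sum of share matrices of $C_1$ and $C_2$, so $\nu$ is subadditive. Chains of exposed faces can be concatenated, so $\ell$ is superadditive. Together with $\ell\le\nu$, this settles products.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:subsum}}
\begin{proof}
For $i\in J\subseteq[T]$, define
\[
\mu_i(J):=\sup\{-\langle u,c_i\rangle:\ u\in C^\circ,\ -\langle u,s_J\rangle\le1\}\in[0,1].
\]
Choosing one such $u$ for each $i\in J$ gives a share matrix, so $\sum_{i\in J}\mu_i(J)\le\nu$.

Every $u\in C^\circ$ satisfies $-\langle u,c_i\rangle\le-\mu_i(J)\langle u,s_J\rangle$. This follows by scaling if $\langle u,s_J\rangle<0$, and otherwise both sides vanish. Since $C^{\circ\circ}=C$, we get $c_i\preceq\mu_i(J)s_J$. Therefore $s_{J\setminus\{i\}}\succeq(1-\mu_i(J))s_J$, and
\[
\frac1{|J|}\sum_{i\in J}\theta(J\setminus\{i\})\ \ge\ \Big(1-\frac{\nu}{|J|}\Big)\theta(J).
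\]
Generate $I$ from $[T]$ by deleting uniformly random elements one at a time. Since $\theta([T])=1$,
\[
\bE[\theta(I)]\ge\prod_{j=t+1}^T\Big(1-\frac\nu j\Big)\ge\exp\Big(-\sum_{j=t+1}^T\frac{\nu}{j-\nu}\Big)\ge\Big(\frac{t-\nu}{T-\nu}\Big)^\nu.
\]
This proves the first part.

For the second part, let $k=2\kappa$. Draw $k$ disjoint sets $G_1,\dots,G_k\subseteq[T]$ of size $\lfloor T/k\rfloor$ uniformly at random. Each $[T]\setminus G_i$ is distributed as $I$. Call $G_i$ \emph{bad} if $\theta([T]\setminus G_i)<1/k$, that is, if $(1-1/k)s-s_{G_i}\notin C$. For a bad set, separation gives $u_i\in C^\circ$ with
\[
-\langle u_i,s_{G_i}\rangle>-(1-1/k)\langle u_i,s\rangle\ge0.
\]
Since $s_{G_i}\preceq s$, we may normalize so that $-\langle u_i,s\rangle=1$.

Suppose that $\kappa+1$ sets are bad. Their vectors $u_i$ and $s_{G_i}$ form a share matrix of order $\kappa+1$ with trace at least $(\kappa+1)(1-1/k)\ge\kappa$. This contradicts the maximality of $\kappa$. Hence at most half of the sets are bad in every outcome, and by symmetry $G_1$ is bad with probability at most $1/2$.\qed
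\end{proof}

\subsection{Proof of Theorem~\ref{thm:vio}}
\begin{proof}
Substitute $g_\tau=v_\tau-y_\tau+c_\tau$ in \eqref{moreau} and sum over $\tau\le t$:
\[
\sum_{\tau=1}^ty_\tau-\frac{p_{t+1}}\eta=\sum_{\tau=1}^tv_\tau+\frac1\eta\sum_{\tau=1}^t\xi_\tau+\Big(s_t-\sum_{\tau=1}^tw_{\tau+1}s_\tau\Big).
\]
The last term lies in $C$, because $0\preceq s_\tau\preceq s_t$ and the weights sum to at most $1$. So the right-hand side lies in $tQ+C=t\Psi$. By Lemma~\ref{lem:ineq}, $\|p_{t+1}\|/\eta=O(d_y\sqrt T)$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reward}}
\begin{proof}
The total windfall $s=s_T$ does not depend on $\pi$. Let $Z_j^0$ be item $j$ without its windfall. Choose points $(r^0_j,y^0_j)$ and $(r^1_j,y^1_j)$ in $\conv(Z_j^0)$ that attain $z_R^0$ and $z_R$, respectively. With bars denoting averages over $j$, this means that
\[
\bar r^0=z_R^0/T,\quad\bar y^0\in\Psi,\qquad\bar r^1=z_R/T,\quad\bar y^1+s/T\in\Psi.
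\]
For $\lambda\in[0,1]$, let $(r_j^\lambda,y_j^\lambda):=(1-\lambda)(r^0_j,y^0_j)+\lambda(r^1_j,y^1_j)$. Define
\[
\theta_t:=\max\{\theta\in[0,1]:\theta s\preceq s_t\},\qquad\lambda_t:=\min\{1,Tw_t\theta_{t-1}\}.
\]
Then $a_t\succeq\lambda_ts/T$, so $\bar y^{\lambda_t}+a_t\in\Psi$, and hence $\langle p_t,\bar y^{\lambda_t}+a_t\rangle\le\langle p_t,v_t\rangle$. Comparing the oracle's answer with $(r^{\lambda_t}_{\pi(t)},y^{\lambda_t}_{\pi(t)}+c_t)\in\conv(\Omega_t)$ gives
\begin{equation}\label{onestep}
r_t\ \ge\ r^{\lambda_t}_{\pi(t)}+\langle p_t,v_t-g_t-y^{\lambda_t}_{\pi(t)}\rangle-e_t
\ \ge\ \bar r^{\lambda_t}-\langle p_t,g_t-a_t\rangle-e_t+N_t,
\end{equation}
where $N_t:=(r^{\lambda_t}_{\pi(t)}-\bar r^{\lambda_t})-\langle p_t,y^{\lambda_t}_{\pi(t)}-\bar y^{\lambda_t}\rangle$.

Condition on the first $t-1$ steps. Then $p_t$ and $\lambda_t$ are fixed, and $\pi(t)$ is uniform on the $T-t+1$ remaining items. For $b\in\{0,1\}$, let $D_t^b$ be the Euclidean distance between $(\bar r^b,\bar y^b)$ and the average of $(r_j^b,y_j^b)$ over these items. The conditional mean of $N_t$ is at least $-(1+|p_t|)(D^0_t+D^1_t)$. A sample mean has no larger variance without replacement than with replacement, so $\bE[D_t^b]=O(d_y/\sqrt{T-t+1})$. Since $|p_t|=O(1)$, we obtain $\sum_t\bE[N_t]\ge-O(d_y\sqrt T)$.

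Now sum \eqref{onestep} over $t$, and use Lemma~\ref{lem:ineq} together with $e_t\le\delta_++O(\delta_\times)$:
\[
\bE[\Reward]\ge z_R^0+(z_R-z_R^0)\,\frac1T\sum_{t=1}^T\bE[\lambda_t]-\delta_+T-O\big(\delta_\times T+d_y\sqrt T\big).
\]
For the even schedule, $\lambda_t=\theta_{t-1}$, and the first part of Lemma~\ref{lem:subsum} gives
\[
\frac1T\sum_{t=1}^T\bE[\lambda_t]\ge\frac1T\sum_{\nu<t\le T-1}\Big(\frac{t-\nu}T\Big)^\nu\ge\int_0^1x^\nu\,dx-\frac{\nu+1}T=\frac1{\nu+1}-\frac{\nu+1}{T}.
\]
For the late schedule, let $n=\lfloor T/(2\kappa)\rfloor$. Every $t>T-n$ has $Tw_t\ge2\kappa$ and $\theta_{t-1}\ge\theta_{T-n}$. By the second part of Lemma~\ref{lem:subsum}, $\bE[\lambda_t]\ge1/2$ for these $t$. The average is therefore at least $n/(2T)\ge1/(4\kappa)-1/T$. In both cases, $z_R-z_R^0\le d_rT$ completes the proof.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
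Fix a share matrix $M$ of order $k$, given by $(u_i,c_i)_{i\le k}$, and put $s=\sum_jc_j$. Rescaling can only increase the trace, so we may assume that every nonzero row has sum $-\langle u_i,s\rangle=1$. Fix an interior point $y^\circ$ of $\Psi$ and a number $R>0$. Let $Z^0$ be the segment with endpoints
\[
(0,\,y^\circ)\qquad\text{and}\qquad(1,\,y^\circ-Rs).
\]
It is regular, with parameters independent of $T$.

Instance $\mathcal I$ has $T$ copies of $Z^0$. Item $j\le k$ carries the windfall $RTc_j$, and the other items carry none. Taking reward $1$ in every step gives total impact $Ty^\circ$, so $z^*=T$. Instance $\mathcal I_i$ is obtained from $\mathcal I$ by deleting the windfall of item $i$. It is feasible as well.

Take an algorithm with expected violation $o(T)$. Run it on all $k+1$ instances with the same permutation and the same random bits. Let $\Reward_i$ and $\GoalVio_i$ refer to $\mathcal I_i$. The total impact in that run is
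\[
Ty^\circ-R\,\Reward_i\,s+RT(s-c_i),
\]
and its inner product with $u_i$ is at most $Th_\Psi(u_i)+\|u_i\|_*\GoalVio_i$. With $H:=\max_i\{h_\Psi(u_i)-\langle u_i,y^\circ\rangle\}\in[0,\infty)$, this gives
\begin{equation}\label{missing}
\Reward_i\le T(1-M_{ii}+H/R)+\|u_i\|_*\GoalVio_i/R
\end{equation}
for every nonzero row. For a zero row, \eqref{missing} is trivial.

Let $L\in[k]$ be the last of the items $1,\dots,k$ to arrive, and let $\tau$ be its arrival time. The runs on $\mathcal I$ and $\mathcal I_L$ coincide before step $\tau$. Rewards lie in $[0,1]$, so the reward on $\mathcal I$ is at most $\Reward_L+T+1-\tau$. The index $L$ is uniform, and $\bE[T+1-\tau]=(T+1)/(k+1)$. Also, $\GoalVio_L\le\sum_i\GoalVio_i$. Hence \eqref{missing} yields
\[
\bE[\Reward]\le T\Big(1-\frac{\tr M}k+\frac HR+\frac1{k+1}\Big)+o(T)
\]
on $\mathcal I$. Let $T\to\infty$, then let $R\to\infty$, and finally take the supremum of $\tr M$.\qed
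\end{proof}

\subsection{Proof of Theorem~\ref{thm:chosen}}
\begin{proof}
Attainable ratios do not depend on the norm, so we use $\|\cdot\|_\infty$ and $Q=\{0\}$. Assumption~\ref{as:chosen} then says that all impacts are at least $-d_y\one$, and that each item has a mixture of impacts that is at least $\underline d\one$. We write $\wedge$ for the coordinatewise minimum and $y_+$ for the positive part. In this proof $T$ is large, and constants may depend on $m,d_y,d_r,\underline d$. Put
\[
U:=T^{1/3},\qquad\epsilon:=T^{-1/6},\qquad K:=\lceil md_yT^{5/6}\rceil.
\]

\paragraph{Step 1: truncation.}
For each item $j$ and coordinate $i$, fix an action of $Z_j$ whose impact $y^{j,i}$ maximizes coordinate $i$. Call $j$ \emph{$i$-rich} if $y^{j,i}_i>U$. Call $i$ \emph{scarce} if at most $K$ items are $i$-rich. Define
\[
\hat Z_j:=\{(r,y\wedge U\one):(r,y)\in Z_j\},\qquad b_j:=\frac1m\sum_{i=1}^m(y^{j,i}\wedge U\one).
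\]
We claim that $\hat Z_j$ is regular with parameters $(U,d_r,\underline d/2)$. Only (ii) needs an argument. Truncate the impacts in the strongly feasible mixture of $Z_j$, give the result weight $1-\epsilon$, and give $b_j$ weight $\epsilon$. If $j$ is not $i$-rich, then coordinate $i$ is never truncated, and its value is at least $(1-\epsilon)\underline d-\epsilon d_y$. Otherwise, its value is at least $\epsilon U/m-d_y$. Both bounds exceed $\underline d/2$ for large $T$.

\paragraph{Step 2: the value of an allowance.}
For a nonempty $A\subseteq[T]$ and $a\in\bR^m_+$, let
\[
F_A(a):=\max\Big\{\frac1{|A|}\sum_{j\in A}r_j:\ (r_j,y_j)\in\conv(\hat Z_j),\ \ a+\frac1{|A|}\sum_{j\in A}y_j\ge0\Big\},
\]
and put $F:=F_{[T]}$. For $q\ge0$, let $\phi_j(q):=\max_{(r,y)\in\hat Z_j}\{r+\langle q,y\rangle\}$. By Step~1, Slater's condition holds and $\phi_j(q)\ge\underline d\|q\|_1/2$. Since $F_A\le d_r$, Lagrangian duality gives
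\[
F_A(a)=\min_{q\in\mathcal P}\Big\{\langle q,a\rangle+\frac1{|A|}\sum_{j\in A}\phi_j(q)\Big\},\qquad\mathcal P:=\{q\ge0:\|q\|_1\le2d_r/\underline d\}.
\]
Thus $F_A$ is nonnegative, nondecreasing, concave and $O(1)$-Lipschitz. In particular, $F_A(\alpha a)\ge\alpha F_A(a)$ for $\alpha\in[0,1]$.

On $\mathcal P$, each $\phi_j$ is $O(U)$-bounded and $O(U)$-Lipschitz. Let $A$ be a uniformly random set of a given size $\Omega(T)$. Apply Hoeffding's inequality for sampling without replacement \cite{hoe} at the $O(T^m)$ points of a $1/T$-net of $\mathcal P$, and take a union bound. This gives
\begin{equation}\label{uniform}
\bE[\Delta_A]=O(\epsilon\sqrt{\log T}),\qquad\text{where }\Delta_A:=\sup_{a\ge0}|F_A(a)-F(a)|.
\end{equation}

\paragraph{Step 3: the benchmark.}
Let $(r_j^*,y_j^*)\in Z_j$ be optimal for \eqref{offline}. Define $c_j\in\bR^m_+$ by $c_{ji}:=(y^*_{ji})_+$ if $i$ is scarce and $j$ is $i$-rich, and $c_{ji}:=0$ otherwise. Put $s^*:=\sum_jc_j$.

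Consider the solution of the convexified truncated problem with impacts $(1-\epsilon)(y_j^*\wedge U\one)+\epsilon b_j$. Its reward is at least $(1-\epsilon)z^*$. In a scarce coordinate $i$ we have $\min\{y_{ji}^*,U\}+c_{ji}\ge y^*_{ji}$ for all $j$, so its total impact is at least $-s_i^*-\epsilon d_yT$. In any other coordinate, its total impact is at least $\epsilon KU/m-d_yT\ge0$. It is therefore feasible for the allowance $s^*/T+\epsilon d_y\one$. By the Lipschitz property,
\begin{equation}\label{bench}
T\,F(s^*/T)\ge z^*-O(\epsilon T).
\end{equation}

\paragraph{Step 4: collect, then spend.}
Let $n=\Omega(T)$. Among the first $T-n$ steps, call a step a \emph{harvest} if, for some $i$, its item is one of the first $K$ $i$-rich items to arrive. There are at most $mK$ harvests. Every item with $c_j\ne0$ that arrives in these $T-n$ steps is harvested. The action taken at a harvest is specified below. The bank $s$ is the sum of $(y_t)_+$ over all harvests.

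On the other steps up to $T-n$, run Algorithm~\ref{alg} on the sets $\hat Z_j$, with horizon $T$, an exact oracle and zero windfalls. On the last $n$ steps, run a new copy with horizon $n$ and zero windfalls on the sets $\hat Z_j+(0,a)$, where $a:=(s/n)\wedge d_y\one$. These sets are regular with parameters $(U+d_y,d_r,\underline d/2)$. A truncated action is implemented by an original action, which has the same reward and at least the same impact.

By Theorem~\ref{thm:vio}, the total impact is at least $s-na-(mKd_y+O(U\sqrt T))\one$. Hence $\GoalVio=O(T^{5/6})$.

Let $A$ be the set of the last $n$ items. Given the earlier steps, these items arrive in uniformly random order. By Theorem~\ref{thm:reward}, they earn at least $nF_A(a)-O(U\sqrt T)$ in conditional expectation. All impacts are at least $-d_y\one$, so $F_A(a)=F_A(s/n)$. With \eqref{uniform}, we obtain
\begin{equation}\label{spend}
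\bE[\Reward]\ge\bE[n\,F(s/n)]-O(T^{5/6}\sqrt{\log T}).
\end{equation}

\paragraph{Step 5: proof of part 1.}
Take $n=\lfloor T/(m+1)\rfloor$. At a harvest of item $j$, play the average of the $m$ actions with impacts $y^{j,1},\dots,y^{j,m}$, which is allowed by convexity. Its impact is at least $c_j/m-d_y\one$.

Let $I$ be the set of the first $T-n$ items, and define $\theta(I)$ as in Lemma~\ref{lem:subsum} for the vectors $c_j$. Then $s\ge\theta(I)s^*/m-mKd_y\one$. Since $mn\le T$, Step~2 gives
\[
F(s/n)\ge\theta(I)F(s^*/T)-O(\epsilon).
\]
We have $\nu(\bR^m_+)=m$, so Lemma~\ref{lem:subsum} gives $\bE[\theta(I)]\ge(\frac m{m+1}-\frac mT)^m\ge1/\mathrm e$ for large $T$. The lower bound now follows from \eqref{bench} and \eqref{spend}. The upper bound is Theorem~\ref{thm:upper} with $k=m$, whose instances are convex and satisfy Assumption~\ref{as:chosen}.

\paragraph{Step 6: proof of part 2.}
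By appending coordinates that always equal $\underline d$, we may assume that $m=3$. Split the horizon into three consecutive phases, with lengths drawn from the multinomial distribution with equal probabilities. Then the phases of the $T$ items are independent and uniform. Except with probability $\exp(-\Omega(T))$, all three lengths are at least $T/4$. In the exceptional case, we run Algorithm~\ref{alg} on the truncated sets throughout, which changes the reward bound by $o(1)$. Otherwise, we apply Step~4 conditionally on the lengths, with $n$ the length of the third phase.

At a harvest of item $j$ in the first phase, draw $i\in[3]$ uniformly and play the action with impact $y^{j,i}$. We then say that $j$ is \emph{sent to} $i$. This adds at least $c_{ji}$ to coordinate $i$ of the bank. Each item with $c_j\ne0$ is sent to each coordinate with probability $1/9$, independently of the other such items. Let $A_1$ be the set of items in the first phase, and let $s'$ be the bank at its end. At a harvest in the second phase, play an action $(r,y)$ that maximizes $F_{A_1}((s'+y_+)/T)$.

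Put $\alpha=1/100$, and ignore coordinates with $s_i^*=0$. Call $i$ \emph{concentrated} if $c_{ji}\ge\alpha s_i^*$ for some item $j$, and fix one such item $j_i$. Let $J$ be the set of these items. Because $m=3$, at most one item of $J$ is fixed for two or more coordinates. If it exists, call it $j^*$. Let $E_1$ be the event that $j^*$, if it exists, arrives in the second phase, and that every other $j_i$ is sent to $i$. Then $\bP(E_1)\ge9^{-3}$.

For a coordinate $i$ that is not concentrated, let $X_i$ be the sum of $c_{ji}$ over the items $j\notin J$ that are sent to $i$. Its mean is at least $(1-3\alpha)s_i^*/9$, and its variance is at most $\alpha(s_i^*)^2/9$. Chebyshev's inequality gives $\bP(X_i<\alpha s_i^*)<1/6$. So the event $E_2$ that $X_i\ge\alpha s_i^*$ for all such $i$ has probability at least $1/2$. It is independent of $E_1$.

On $E_1\cap E_2$ we have $s'+(y^*_{j^*})_+\ge\alpha s^*$, where the second term is omitted if $j^*$ does not exist. The impact $y^*_{j^*}$ is available when $j^*$ is harvested, so the final bank satisfies $F_{A_1}(s/T)\ge\alpha F_{A_1}(s^*/T)$. Hence, on this event,
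\[
F(s/n)\ge F(s/T)\ge\alpha F(s^*/T)-2\Delta_{A_1}.
\]
By \eqref{uniform}, \eqref{bench} and \eqref{spend}, the ratio $\frac14\cdot\alpha\cdot\frac12\cdot9^{-3}>10^{-6}$ is attainable.

\paragraph{Step 7: proof of part 3.}
We take $m=4$, since further coordinates can be set to $1$. Fix an integer $R\ge2$, and let $h_k:=(R^k,R^{2R-k})\in\bR^2$ for $k\in[2R-1]$. There are $T-2$ ordinary items, each with the actions
\[
(0,\one)\qquad\text{and}\qquad\big(1,-(h_k,h_k)\big),\quad k\in[2R-1].
\]
Draw $(J_1,J_2)$ uniformly from the pairs of $R$-element subsets of $[2R-1]$ that have exactly one common element $k^*$. The two remaining items are
\[
\big\{\big(0,\one+T(h_k,0,0)\big):k\in J_1\big\}\qquad\text{and}\qquad\big\{\big(0,\one+T(0,0,h_k)\big):k\in J_2\big\}.
\]
Assumption~\ref{as:chosen} holds with $d_y=R^{2R}$ and $d_r=\underline d=1$. Using the index $k^*$ in every item shows that $z^*=T-2$.

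Let $k_1$ and $k_2$ be the indices that an online algorithm selects in the two special items. When the first of these items arrives, $k^*$ is uniform on its index set, given everything seen so far. Hence $\bP(k_1=k_2)\le1/R$.

Let $n_k$ count the ordinary steps in which index $k$ is used. The first coordinate gives $\sum_kn_kR^k\le T+TR^{k_1}+\GoalVio$, and therefore
\[
\sum_{k>k_1}n_k\le2T/R+\GoalVio.
\]
The other three coordinates give the same bound for the sums over $k<k_1$, $k>k_2$ and $k<k_2$. If $k_1\ne k_2$, these four ranges cover all indices. Consequently,
\[
\bE[\Reward]\le T/R+8T/R+4\,\bE[\GoalVio],
\]
where the expectation includes the choice of $(J_1,J_2)$. A guarantee that holds uniformly over instances also holds on average, so no ratio above $9/R$ is attainable. Since $R$ is arbitrary, $\gamma_m^{\rm all}=0$.\qed
\end{proof}

\end{document}
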